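\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\tV}{\tilde V}
\newcommand{\err}{\operatorname{err}}
\newcommand{\topic}[1]{\par\vspace{6pt}\noindent\textbf{#1}~~}

\title{A Short Proof that Fairness Constraints\\ Can Be Learned from Demonstrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair clustering algorithm must be told which fairness constraint to enforce.
Galhotra, Saisubramanian and Zilberstein showed that the thresholds of this
constraint can be learned, up to a factor $1\pm\epsilon$, from $\Theta(\log n)$
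small demonstrations on a dataset of $n$ nodes. Their proof uses four lemmas and
the Chernoff bound. We give a self-contained proof consisting of one counting
lemma and one identity for fractions, which handles all the constraints together.
The same lemma justifies the final choice among the candidate constraints. We also
cover demonstrations without cluster labels, where we show that the original
merging rule needs a small correction.
\end{abstract}

\section{Introduction}
When clusters determine how people are treated, a designer may want each cluster to
represent every demographic group, or to be homogeneous enough to explain. Such
requirements have numerical thresholds, which are often harder to state than to
illustrate. \citet{gsz}, henceforth GSZ, proposed to infer them from an expert who
clusters a few small random subsets of the data. Their main result (their
Theorem~1) is that $\Theta(\log n)$ labeled demonstrations determine the thresholds
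within a factor $1\pm\epsilon$ with high probability.

GSZ first show that large clusters receive many samples. They then give one lemma
for each of three constraints, controlling the relative errors of the counts
involved. Each step appeals to a multiplicative Chernoff bound. The indicators
being summed are dependent, so the version for sampling without replacement is
required. \emph{How much of this does the theorem need?}

We observe that every threshold is built by minima and maxima from fractions that
are at most one. Such a fraction tolerates small additive errors in its numerator
and denominator. For additive errors a one-sided bound is enough, because a set is
underrepresented exactly when its complement is overrepresented. The one-sided
bound follows by drawing a few nodes from the sample and asking whether all of them
lie in the set.

This paper contributes: (1) a proof of the main theorem that quotes no
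concentration inequality and has no case analysis over constraints
(Lemma~\ref{lem:sample} and Theorem~\ref{thm:main} are the whole proof); (2) a
guarantee for the maximum likelihood step, which GSZ do not analyze separately; and
(3) a proof of their extension to unlabeled demonstrations, with a corrected merging
rule.

\section{Background and Related Work}

\topic{Fair and Interpretable Clustering}
Proportional representation within clusters was studied by \citet{fairlet} and
\citet{bera}, and homogeneity as a measure of interpretability by \citet{interp}.
These works take the constraint as input. The demonstration model, the algorithm
analyzed here, and the plan of estimating counts and dividing them are due to GSZ.
Theirs is the only earlier proof of the theorem that we know of.

\topic{Tail Bounds by Counting}
The tail estimate inside Lemma~\ref{lem:sample} is a weak form of an inequality of
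\citet{hoeffding}. The method we use for it, examining a random subset of the trials,
is also known. It appears in \citet{sss} and \citet{ik}, and our version is closest
to \citet{ll}. The observation that makes it work without replacement is used by
\citet{chvatal}; see \citet{mulzer} for a survey. We do not need the best exponent,
so we can omit the optimization and the entropy estimates.
Proposition~\ref{prop:select} uses the standard union bound over a short list of
hypotheses, as in \citet{occam}.

\topic{Merging Separated Clusters}
The margin property of GSZ is the strict separation property of \citet{bbv}, who
showed that it makes the true clustering a pruning of a linkage tree without
determining which pruning. Example~\ref{ex:merge} exploits this ambiguity, and the
induction in Lemma~\ref{lem:merge} follows theirs. \citet{am} analyze complete
linkage under a stronger separation condition. Our correction is the familiar
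cannot-link rule \citep{wc,dr}.

\section{Problem Formulation}
\noindent\textbf{Problem Statement:}~~A set $V$ of $n$ nodes with a metric $d$ has an
unknown ground truth partition $\mathcal C^*=\{C_1,\dots,C_k\}$. Each feature divides
$V$ into \emph{groups}, one for each of its values, and $g\ge1$ is the total number of
groups over all features. In asymptotic statements $k$ is fixed, $g$ is at most
polynomial in $n$, and $n$ is large. The task is to estimate the constraint obeyed by
$\mathcal C^*$ from a collection $\Lambda$ of demonstrations.

\begin{definition}
A \textbf{demonstration} is a set of $s\ge2$ nodes together with the partition that
$\mathcal C^*$ induces on it. It is \textbf{globally informative} if it also gives
the index of each node's cluster.
\end{definition}

\begin{assumption}
The node sets of the demonstrations are independent, uniformly random $s$-subsets
of $V$.
\end{assumption}

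Let $\tV$ be the union of these node sets. The true and observed frequencies of
$A\subseteq V$ are
\[
p(A)=\frac{|A|}{n},\qquad q(A)=\frac{|A\cap\tV|}{|\tV|}.
\]

\subsection{Fairness and Interpretability Constraints}
Group fairness ($\omega_{GF}$) keeps the share of each group in each cluster between
$\alpha$ and $\beta$. Equal representation ($\omega_{EQ}$) bounds the ratio between
the numbers of members that a given group has in two clusters. Interpretability
($\omega_{IC}$) asks that in each cluster some group have a share of at least $\beta$.
Table~\ref{tab} gives the tightest thresholds met by the clusters indexed by a
nonempty set $I\subseteq\{1,\dots,k\}$. Setting $\mu=p$ gives a \emph{true threshold}
$\theta$, and setting $\mu=q$ gives its \emph{estimate} $\hat\theta$. We read $0/0$
as $0$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{|c|c|}
\hline
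Symbol & Thresholds\\ \hline\hline
$\omega_{GF}$ &
$\displaystyle \alpha=\min_{i}\min_{G}\frac{\mu(C_i\cap G)}{\mu(C_i)},\qquad
 \beta=\max_{i}\max_{G}\frac{\mu(C_i\cap G)}{\mu(C_i)}$\\ \hline
$\omega_{EQ}$ &
$\displaystyle \beta=\frac{\min_{i}\mu(C_i\cap G)}{\max_{i}\mu(C_i\cap G)}$\\ \hline
$\omega_{IC}$ &
$\displaystyle \beta=\min_{i}\max_{G}\frac{\mu(C_i\cap G)}{\mu(C_i)}$\\ \hline
\end{tabular}
\caption{Thresholds of the three constraints. The index $i$ ranges over $I$. The group
$G$ is fixed in $\omega_{EQ}$, and otherwise ranges over the groups of one feature.}
\label{tab}
\end{table}

\begin{definition}
A threshold is \textbf{$\delta$-supported} if every denominator in its formula is at
least $\delta$ when $\mu=p$.
\end{definition}

For $\omega_{GF}$ and $\omega_{IC}$ this means that the clusters in $I$ have at least
$\delta n$ nodes each. The largest cluster always qualifies with $\delta=1/k$.

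GSZ state their theorem informally. Their proof concerns clusters with $\Theta(n)$
nodes and treats the relevant group shares as constants. In our notation, it concerns
$\delta$-supported thresholds $\theta\ge\tau$ for constants $\delta,\tau>0$. We state
these two conditions explicitly, and show in the Discussion that no algorithm can
dispense with either.

\section{Solution Approach}
\subsection{The Maximum Likelihood Algorithm}
Algorithm~1 of GSZ has two phases. The \emph{first phase} partitions $\tV$ into
\emph{blocks}. It joins the nodes that the demonstrations show to be in the same
cluster. Then, while more than $k$ blocks remain, it merges the two that minimize
\[
d(A,B)=\max_{u\in A,\,v\in B}d(u,v).
\]
The \emph{second phase} evaluates the thresholds on the blocks. For each constraint
and feature (or group, for $\omega_{EQ}$) it passes them to a solver, which returns a
\emph{candidate} partition of $V$ into at most $k$ clusters. The output is the
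candidate that agrees with $\Lambda$ on the most pairs of nodes. We regard the solver
as deterministic, fixing its random seed in advance if it has one.

With globally informative demonstrations, the blocks are the nonempty sets
$S_i=C_i\cap\tV$ from the outset. The thresholds computed from them are therefore the
estimates $\hat\theta$ of Table~\ref{tab}.

\subsection{Merging without Labels}
For ordinary demonstrations, GSZ assume the \emph{margin property}: $d(u,v)<d(u,x)$
whenever $u,v\in S_i$ and $x\in\tV\setminus S_i$. Their proof of their Theorem~2 infers
that every merge stays within a true cluster. This inference can fail.

\begin{example}\label{ex:merge}
Take three clusters of $n/3$ points on the real line. Let $C_1\subset[0,1]$ be red, let
$C_2\subset[3,4]$ be blue, and let $C_3$ be red, with half of its points in $[100,101]$
and half in $[110,111]$. The margin property holds, and the $\omega_{IC}$ threshold
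is~$1$. With probability $1-o(1)$, a collection of $\Theta(\log n)$ demonstrations of
constant size is pairwise disjoint, and $S_3$ meets both halves and starts as several
blocks.

Among four or more blocks, two lie on the same side of $50$, so no merge crosses that
point. Blocks on the left are within distance $4$ of each other, whereas a merge that
completes $S_3$ has distance at least $9$. Thus $S_3$ stays split for as long as the
left side does. When three blocks remain, one of them is $S_1\cup S_2$, and the
estimated threshold tends to $1/2$ in probability.
\end{example}

Call two blocks \emph{compatible} if no demonstration separates a node of one from a
node of the other. The \textbf{corrected rule} is to merge the closest compatible pair
until no compatible pair remains. We need it only for Theorem~\ref{thm:margin}.

\section{Theoretical Analysis}
We first show that observed frequencies are close to true frequencies and deduce the
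main theorem. We then turn to the choice among candidates and to demonstrations without
labels.

\begin{lemma}\label{lem:sample}
Fix $N\ge1$ subsets of $V$, a number $\eta\in(0,1]$ and a positive integer $m\le n/6$.
If $|\Lambda|\ge 2m/s$, then with probability at least $1-3N\,2^{-\eta^2m}$ each of these
sets $A$ satisfies $|q(A)-p(A)|\le2\eta$.
\end{lemma}

\begin{proof}
If $|\tV|\le m$, then some $m$-set contains every demonstration. This has probability at
most $\binom nm(m/n)^{s|\Lambda|}\le(em/n)^m\le2^{-m}$. Now condition on $|\tV|=t$, where
$t>m$. By symmetry, $\tV$ is a uniformly random $t$-subset of $V$.

Fix a set $A$ and write $a=p(A)$. Draw $r=\lceil\eta t\rceil$ nodes from $\tV$, uniformly
and without replacement, and let $E$ be the event that all of them lie in $A$. They form
a uniformly random $r$-subset of $V$, so $\Pr[E]\le a^r$. On the other hand, fewer than
$\eta t$ nodes have been removed before any draw. So for any value of $\tV$ with
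$q(A)>a+2\eta$, each draw lies in $A$ with probability at least $a+\eta$, whatever the
earlier draws were. Hence $\Pr[E]\ge\Pr[q(A)>a+2\eta]\,(a+\eta)^r$, and
\[
\Pr[q(A)>a+2\eta]\le\Big(\frac{a}{a+\eta}\Big)^{r}\le(1+\eta)^{-\eta m}\le2^{-\eta^2m},
\]
using $a\le1$ and $1+\eta\ge2^\eta$. Take a union bound over the $N$ sets, their $N$
complements, and the event $|\tV|\le m$.
\end{proof}

\begin{theorem}[Theorem 1 of GSZ]\label{thm:main}
Fix $c\ge1$ and $\epsilon,\delta,\tau\in(0,1]$, and put
\[
\eta=\epsilon\delta\tau/4,\qquad
m=\big\lceil\eta^{-2}\log_2(6kg\,n^c)\big\rceil=\Theta(\log n).
\]
Suppose that $n\ge6m$ and that $\Lambda$ consists of at least $2m/s$ globally informative
demonstrations. With probability at least $1-n^{-c}$, simultaneously for all constraints,
features and sets $I$, every $\delta$-supported threshold satisfies
$|\hat\theta-\theta|\le\epsilon\tau$. In particular,
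\[
(1-\epsilon)\,\theta\le\hat\theta\le(1+\epsilon)\,\theta\qquad\text{whenever }\theta\ge\tau.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sample} to the sets $C_i$ and $C_i\cap G$, of which there are at most
$2kg$. With probability at least $1-n^{-c}$, replacing $p$ by $q$ moves each of their
frequencies by at most $2\eta$. A minimum or maximum moves by no more than the largest
movement of its arguments. So each fraction $x/y$ in a $\delta$-supported threshold
becomes $x'/y'$ with $|x'-x|\le2\eta$ and $|y'-y|\le2\eta$. Here $y\ge\delta>2\eta$, so
$y'>0$, and $0\le x'/y'\le1$. Therefore
\begin{equation}\label{eq:ratio}
\Big|\frac{x'}{y'}-\frac xy\Big|
=\frac1y\,\Big|(x'-x)-\frac{x'}{y'}\,(y'-y)\Big|
\le\frac{4\eta}{\delta}=\epsilon\tau .
\end{equation}
The outer minima and maxima preserve this bound.
\end{proof}

This completes the proof of the main theorem. Since the bound is simultaneous, it applies
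both to the intended constraint and to the one the algorithm selects. It also covers
nominal parameters that are not tight. For instance, if the clusters in $I$ obey
$\omega_{GF}$ with parameters $[\alpha_0,\beta_0]$ and $\alpha_0\ge\tau$, then the
estimated interval lies inside $[(1-\epsilon)\alpha_0,(1+\epsilon)\beta_0]$.

\begin{remark}
Like GSZ, we have not optimized constants. Their sampling lemma is linear in $k$, and our
argument achieves this too if the number of draws is adjusted. Let $\eta=\epsilon\tau/4$,
$a=p(A)$ and $b=\max\{a,\delta\}$, and condition on $|\tV|=t$. Using $\lceil\eta bt\rceil$
draws gives $\Pr[q(A)>a+2\eta b]\le(1+\eta)^{-\eta bt}$. For the other tail, ask that
$\lceil\eta t\rceil$ draws all avoid $A$. If $q(A)<a-2\eta b$, each draw hits $A$ with
probability at most $q(A)/(1-\eta)\le a-\eta b$, so
\[
\Pr[q(A)<a-2\eta b]\le\Big(\frac{1-a}{1-a+\eta b}\Big)^{\eta t}\le(1+\eta b)^{-\eta t}.
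\]
Both bounds are at most $2^{-\eta^2\delta t}$. Every set entering a fraction $x/y$ has
$b\le y$, so the error in \eqref{eq:ratio} is at most $4\eta=\epsilon\tau$. Thus
$m=\lceil\delta^{-1}\eta^{-2}\log_2(6kg\,n^c)\rceil$ suffices, which is $O(k\log n)$ for
$\delta=1/k$.
\end{remark}

We next consider which candidate is selected. For a partition $\mathcal D$ of $V$, let
$\err_\mu(\mathcal D)$ be the probability that two nodes drawn independently from $\mu$
share a cluster in exactly one of $\mathcal D$ and $\mathcal C^*$. Globally informative
demonstrations label all pairs in $\tV$, so the algorithm returns a candidate minimizing
$\err_q$.

\begin{proposition}\label{prop:select}
Fix $c\ge1$ and $\epsilon\in(0,1]$. Then $\Theta(\log n)$ globally informative
demonstrations suffice for the output $\hat{\mathcal D}$ to satisfy, with probability at
least $1-n^{-c}$,
\[
\err_p(\hat{\mathcal D})\le\err_p(\mathcal D)+\epsilon
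\qquad\text{for every candidate }\mathcal D.
\]
\end{proposition}

\begin{proof}
Each estimate is a ratio of two integers in $\{0,\dots,n\}$. So all candidates belong to a
list of at most $3g(n+1)^4$ partitions that does not depend on $\Lambda$. Each partition
$\mathcal D$ on the list has at most $k^2$ \emph{cells} $C_i\cap D$, $D\in\mathcal D$. Apply
Lemma~\ref{lem:sample} with $\eta=\epsilon/(8k^2)$ to all these cells. There are
polynomially many, so $m=\Theta(\log n)$ suffices.

The quantity $\err_\mu(\mathcal D)$ is the sum of $\mu(X)\mu(Y)$ over a fixed collection of
ordered pairs of cells, and $|q(X)q(Y)-p(X)p(Y)|\le2\eta\,(q(Y)+p(X))$. Summing over all
pairs gives $|\err_q(\mathcal D)-\err_p(\mathcal D)|\le4k^2\eta=\epsilon/2$. The claim
follows because $\hat{\mathcal D}$ minimizes $\err_q$ among the candidates.
\end{proof}

GSZ take it as given that one of the candidates is the intended clustering. In that case
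the output reproduces every demonstration, which is their criterion for a correct answer.
Proposition~\ref{prop:select} adds that every rival with $\err_p>\epsilon$ is rejected.

Finally, we remove the cluster labels.

\begin{lemma}\label{lem:merge}
Suppose $\tV$ has the margin property. When the corrected rule stops, each nonempty $S_i$
lies in a single block. If $i\ne j$ and some demonstration meets both $C_i$ and $C_j$, then
$S_i$ and $S_j$ lie in different blocks.
\end{lemma}

\begin{proof}
We claim that every block is always a subset of one $S_i$ or a union of whole sets $S_i$.
This is true initially. Suppose it is true now, and let $A\subsetneq S_i$ be a block. Then
there is another block $A'\subseteq S_i$, and it is compatible with $A$. Choose $u\in A$
and $v\in A'$ with $d(u,v)=d(A,A')$. Any block $B$ containing a node $x\notin S_i$ has
\[
d(A,B)\ge d(u,x)>d(u,v)=d(A,A').
\]
So $A$ can be merged only with a block inside $S_i$, which preserves the claim. Moreover,
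the process cannot stop while such an $A$ exists, which gives the first assertion. The
second holds because no block ever contains two nodes separated by a demonstration.
\end{proof}

\begin{theorem}[Theorem 2 of GSZ, with the corrected rule]\label{thm:margin}
Fix $c\ge1$ and $\epsilon,\delta,\tau\in(0,1]$. Then $\Theta(\log n)$ ordinary
demonstrations suffice for the following to hold with probability at least $1-n^{-c}$. If
$\tV$ has the margin property, the clusters with at least $\delta n$ nodes correspond to
distinct blocks, and for every set $I$ of such clusters the thresholds computed from their
blocks satisfy the bounds of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Let $\eta=\epsilon\delta\tau/10$. Call $C_i$ \emph{heavy} if $p(C_i)\ge\eta/k$, and let $L$
be the union of the other clusters, so that $p(L)\le\eta$. A demonstration meets two given
heavy clusters with probability at least $(\eta/k)^2$. Hence every two heavy clusters occur
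together in some demonstration, except with probability at most
$k^2(1-\eta^2/k^2)^{|\Lambda|}$. Apply Lemma~\ref{lem:sample} to the sets $C_i$,
$C_i\cap G$ and $L$. For a suitable $|\Lambda|=\Theta(\log n)$, the two failure
probabilities sum to at most $n^{-c}$.

A cluster with $p(C_i)\ge\delta$ is heavy and has $q(C_i)\ge\delta-2\eta>0$. By
Lemma~\ref{lem:merge}, its block consists of $S_i$ and possibly some nodes of $L$. Since
$q(L)\le3\eta$, the frequencies computed from this block are within $5\eta<\delta$ of the
true ones. Now \eqref{eq:ratio}, with $5\eta$ in place of $2\eta$, bounds the error by
$10\eta/\delta=\epsilon\tau$.
\end{proof}

The final blocks mislabel only pairs that meet $L$, and these have total weight at most
$6\eta$ under $q$. So, on taking $\eta$ smaller, Proposition~\ref{prop:select} also holds in
this setting when the candidates are scored against the blocks.

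\topic{Discussion.}
Neither condition on the threshold in Theorem~\ref{thm:main} can be dropped. Let $k=2$, let
$n$ be even and let all distances equal $1$, so that the metric favors no partition. Take
$I=\{1,2\}$ and consider the threshold $\alpha$ of $\omega_{GF}$ in two situations.
\begin{itemize}
\item \emph{A small cluster.} Half of the nodes are red and half are blue. The cluster $C_1$
has four nodes, of which either two or one are red. Then $\alpha$ is $1/2$ or $1/4$.
\item \emph{A small threshold.} Both clusters have $n/2$ nodes. Four nodes are red and the
rest are blue, and $C_1$ contains either two or one of the red nodes. Then $\alpha$ is $4/n$
or $2/n$.
\end{itemize}
In each situation the two ground truths differ by an exchange of two nodes. They produce
the same labeled demonstrations with probability at least $1-2s|\Lambda|/n$, yet for
$\epsilon<1/3$ no estimate is within a factor $1\pm\epsilon$ of both values. If
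$s|\Lambda|=o(n)$, every algorithm therefore fails on one of the two with probability at
least $1/2-o(1)$.

\section{Summary and Future Work}
The main theorem of GSZ follows from two facts: a random sample rarely overrepresents a
fixed set, and a fraction of at most one with a large denominator is stable under additive
errors. The argument applies to any constraint whose thresholds are minima and maxima of
such fractions. With a cannot-link rule in the merging phase, it extends to demonstrations
without labels. We have not analyzed the second algorithm of GSZ, which replaces the solver
by greedy adjustments. Guarantees for that algorithm, and for experts who sample some groups
less often than others, are natural next steps.

\end{document}
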